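# Uniform stability estimates for minimum risk recourse programs with Gaussian-driven right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-stage linear recourse programs in which the probability that total cost exceeds a threshold is minimized. We assume that the first-stage set is compact and convex. Under the reference distribution, we assume that the technology matrix is fixed, that the right-hand side is a componentwise convex function of a Gaussian vector, and that the minimal risk is at most $\bar\varphi<1/2$. We prove that every such problem has quadratic growth with respect to the probability that exactly one of two decisions fails. The growth constant depends on $\bar\varphi$ only. Consequently, optimal solutions are $\frac12$-Hölder stable in this pseudometric, and a perturbation of Hellinger size $\delta$ causes a loss of $O(\delta^{4/3})$. With $n_1$ first-stage variables and $n$ sampled scenarios, a least-norm empirical solution has expected loss $O((n_1/n)^{2/3})$, whatever the size of the second stage. All three exponents are optimal over this class of problems.

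*Keywords:* Stochastic Programming; Minimum Risk; Stability; Sample Average Approximation; Ehrhard's Inequality.

# 1 Introduction

In a two-stage recourse program a decision $x\in X\subseteq\mathbb R^{n_1}$ is taken before a right-hand side $h\in\mathbb R^m$ and a technology matrix $T$ are observed. The total cost is $c^Tx+\Phi(h-Tx)$, where

$$\Phi(\tau)=\min\{q^Ty: Wy\ge\tau,\ y\in\mathbb R^{n_2}_+\}.$$

Given a threshold $\phi$, the decision $x$ fails on the set

$$M(x)=\{(h,T): c^Tx+\Phi(h-Tx)>\phi\}.$$

For a distribution $\mu$ of $(h,T)$, the minimum risk problem is

$$MRP(\mu)\qquad \min\{\mathcal Q(x,\mu):x\in X\},\qquad \mathcal Q(x,\mu)=\mu(M(x)).$$

We denote its optimal value by $\varphi(\mu)$ and its solution set by $\Psi(\mu)$.

The stability of this problem was established by Riis and Schultz [14]. Their Proposition 4.1 shows that localized optimal values are continuous, and localized solution sets upper semicontinuous, when $h$ has a conditional density. Their Proposition 4.2 bounds the change in the optimal value by a polyhedral discrepancy $\alpha$, and they deduce the consistency of empirical approximations. They give no modulus for the solutions.

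Later work follows two lines. The first makes no structural assumption on $\mu$. Schultz and Tiedemann [15] extend the stability theory to mixed-integer recourse. For sampled probabilistic constraints, Luedtke and Ahmed [9] and Campi and Garatti [4] give finite-sample bounds; see Calafiore [2] for recent developments. At a fixed positive risk level, the error in these bounds is of order $n^{-1/2}$, up to logarithms.

The second line obtains more by assuming a growth condition. Rachev and Römisch [13] estimate solution sets through a growth function. Henrion and Römisch [6] obtain Hölder stability for chance-constrained programs under a strong concavity condition. Kim and Pollard [7] derive cube-root asymptotics from a nonsingular Hessian. Mammen and Tsybakov [10] and Massart and Nédélec [11] derive fast rates from a margin condition and a complexity bound. In each case the growth is a hypothesis, and its constant belongs to the instance.

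We show that for a large class of problems no growth hypothesis is needed. Let $X$ be compact and convex, let $T$ be deterministic under $\mu$, and let $h$ be a componentwise convex function of a Gaussian vector. This covers all normal and lognormal right-hand sides, as well as Gaussian copulas with exponential or Pareto marginals. Suppose that $\varphi^*:=\varphi(\mu)\le\bar\varphi<1/2$, and put

$$\rho(x,y)=\mu\big(M(x)\triangle M(y)\big),\qquad R(x)=\mathcal Q(x,\mu)-\varphi^*.$$

Theorem 3.1 states that, for all $x\in X$ and $x^*\in\Psi(\mu)$,

$$\rho(x,x^*)^2\le C\,\mathcal Q(x,\mu)\,R(x),$$

where $C$ depends on $\bar\varphi$ alone. The solution need not be unique, and $\mu$ need not have a density. Under the same assumptions we obtain the following.

- For an arbitrary perturbation $\nu$, every $\hat x\in\Psi(\nu)$ satisfies $\rho(\hat x,x^*)\le C(\sqrt{\varphi^*\alpha}+\alpha)$. This quantifies Proposition 4.1(b) of [14].
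- If $\delta$ is the Hellinger distance between $\mu$ and $\nu$, then $R(\hat x)\le C\delta^{4/3}$. Moreover, $\varphi(\nu)$ agrees with a linear functional of $\nu$ up to the same error. The estimates of [14] give only $O(\delta)$.
- A least-norm solution of the sampled problem has expected loss at most $C(n_1/n)^{2/3}$. Thus $O(n_1\varepsilon^{-3/2})$ scenarios suffice for accuracy $\varepsilon$, where the distribution-free bounds ask for at least order $\varepsilon^{-2}$. No method has a better worst-case rate on this class.

Our assumptions on $X$ and $\mu$ are not implied by those of [14]. Remark 3.1 shows that log-concavity of $\mu$ would not suffice.

The new step is Proposition 3.1. We write the success event at a midpoint as the intersection of two larger convex sets and apply Ehrhard's inequality [5] to each. This turns a concavity statement into a dimension-free bound on a symmetric difference. The other tools are known: volumetric packing, chaining with localization as in [11], the support constraint argument of Calafiore and Campi [3], the sample compression union bound of Littlestone and Warmuth [8], and Assouad's method [16].

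Section 2 collects the prerequisites. Section 3 proves the growth inequality, and Section 4 derives the stability results. Section 5 gives lower bounds, and Section 6 concludes.

# 2 Prerequisites

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^l$, and let $F$ be the standard normal distribution function. For $a,a'\in[0,1/2]$ and $s\in(0,1)$ define

$$G_s(a,a')=F\big((1-s)F^{-1}(a)+sF^{-1}(a')\big),$$

with $F^{-1}(0)=-\infty$ and $F(-\infty)=0$. We use Ehrhard's inequality [5] in the following form, written for complements.

**Proposition 2.1.** *Let $A,A',B\subseteq\mathbb R^l$ be closed convex sets with $\gamma(A),\gamma(A')\ge1/2$ and $B\supseteq(1-s)A+sA'$. Then*

$$\gamma(B^c)\le G_s\big(\gamma(A^c),\gamma(A'^c)\big).$$

Since $F$ is convex on $(-\infty,0]$,

$$G_s(a,a')\le(1-s)a+sa'.\tag{2.1}$$

Away from $1/2$ this inequality can be strengthened.

**Lemma 2.1.** *For each $\beta\in(0,1/2)$ there is $\kappa\in(0,1/16]$ such that, whenever $0\le a\le a'\le b\le\beta$ and $b>0$,*

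$$G_{1/2}(a,a')\le\frac{a+a'}2-\kappa\,\frac{(a'-a)^2}{b}.$$

*Proof.* The function $|s|F(s)/F'(s)$ is continuous and positive on $(-\infty,F^{-1}(\beta)]$, and it tends to $1$ at $-\infty$. It is therefore bounded below by some $\theta\in(0,1/2]$. As $F''=|s|F'$ on this half-line, we have $FF''\ge\theta F'^2$, so $F^{1-\theta}$ is convex there.

Put $u(t)=t^{1-\theta}$ and $g=u^{-1}$. It follows that

$$G_{1/2}(a,a')\le g\big(\tfrac12(u(a)+u(a'))\big).$$

On $(0,u(b)]$ we have $g''\ge\theta(1-\theta)^{-2}b^{2\theta-1}$. Hence the right-hand side is at most

$$\frac{a+a'}2-\frac{\theta\, b^{2\theta-1}}{8(1-\theta)^2}\big(u(a')-u(a)\big)^2 .$$

Finally, $u(a')-u(a)\ge(1-\theta)b^{-\theta}(a'-a)$. This gives the claim with $\kappa=\theta/8$. □

The Hellinger distance $\delta=\delta(\mu,\nu)$ is defined by $\delta^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. It dominates $\sup_B|\mu(B)-\nu(B)|$, and $\delta^2$ is subadditive over product measures [16, Section 2.4]. For measurable $f$ with $|f|\le1$,

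$$\Big|\int f\,d(\mu-\nu)\Big|\le2\delta\Big(\int f^2d\mu\Big)^{1/2}+\delta^2,\qquad \int f^2d\nu\le2\int f^2d\mu+2\delta^2.\tag{2.2}$$

The first bound follows from the Cauchy–Schwarz inequality and the identity

$$d\mu-d\nu=2\sqrt{d\mu}\,(\sqrt{d\mu}-\sqrt{d\nu})-(\sqrt{d\mu}-\sqrt{d\nu})^2.$$

The second follows from $d\nu\le2\,d\mu+2(\sqrt{d\mu}-\sqrt{d\nu})^2$.

We also need Bernstein's inequality [1, Theorem 2.10]. If $Y_i$ are independent and centered, $|Y_i|\le2$ and $\sum_i\mathbb EY_i^2\le v$, then

$$\mathbb P\Big(\sum_iY_i>\sqrt{2vu}+u\Big)\le e^{-u}\qquad(u>0).\tag{2.3}$$

# 3 Structural properties

Fix $\bar\varphi\in(0,1/2)$. We use the following assumptions, the first two of which are those of [14].

(A1) The set $\{u\in\mathbb R^m_+:W^Tu\le q\}$ is non-empty.

(A2) The system $Wy\ge\tau$, $y\ge0$, is solvable for every $\tau\in\mathbb R^m$.

(A3) The set $X$ is non-empty, compact and convex.

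(A4) Under $\mu$, the matrix $T$ equals a fixed $T_0$, and $h$ has the law of $H(z)$. Here $z\sim\gamma$, and every component of $H:\mathbb R^l\to\mathbb R^m$ is convex.

(A5) $\varphi^*=\varphi(\mu)\le\bar\varphi$.

For the localized problems of [14], replace $X$ by $X\cap\operatorname{cl}V$ and impose (A3) and (A5) on that problem.

By (A1) and (A2), $\Phi(\tau)=\max_{j\le N}d_j^T\tau$, where $d_1,\dots,d_N\ge0$ are the distinct vertices of the set in (A1). Each $\mathcal Q(\cdot,\nu)$ is lower semicontinuous [14, Proposition 3.1], so each $\Psi(\nu)$ is non-empty and compact.

Assumption (A4) plainly holds for normal and lognormal $h$. To obtain further examples, consider a law on $[t_0,\infty)$ with tail $e^{-L(t)}$ for $t\ge t_0$. Suppose that $L\ge0$ is continuous, concave, strictly increasing and unbounded. This is the law of

$$L^{-1}\big(\max\{L(t_0),-\log F(-\zeta)\}\big),\qquad\zeta\text{ standard normal}.\tag{3.1}$$

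The expression (3.1) is convex in $\zeta$ because $F$ is log-concave. Thus (A4) holds for any Gaussian copula with such marginals.

Put $\beta=\frac12(\bar\varphi+\frac12)$ and $\bar\varepsilon=\beta-\bar\varphi$, and let $\kappa$ be as in Lemma 2.1. In Sections 3 and 4, the letter $C$ denotes constants that depend on $\bar\varphi$ only. Write $Q(x)=\mathcal Q(x,\mu)$ and

$$A(x)=\{z\in\mathbb R^l:c^Tx+\Phi(H(z)-T_0x)\le\phi\}.$$

Then $Q(x)=\gamma(A(x)^c)$ and $\rho(x,y)=\gamma(A(x)\triangle A(y))$. Since $d_j\ge0$, the set $\{(x,z):z\in A(x)\}$ is closed and convex.

**Proposition 3.1.** *Assume (A1), (A2) and (A4). Let $x_s=(1-s)x_0+sx_1$ and $Q_s=Q(x_s)$ for $s\in[0,1]$. Suppose that $b=\max\{Q_0,Q_1\}\le\beta$, and put $\Delta=\frac12(Q_0+Q_1)-Q_{1/2}$. Then, for $s\in[0,1]$,*

*(a) $Q_s\le(1-s)Q_0+sQ_1$;*

*(b) $\rho(x_0,x_1)^2\le2b\Delta/\kappa$;*

*(c) $\gamma(A(x_0)\setminus A(x_s))\le s\sqrt{b\Delta/\kappa}$.*

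*Proof.* Part (a) is a known consequence of Ehrhard's inequality. Apply Proposition 2.1 and (2.1) to the inclusion $A(x_s)\supseteq(1-s)A(x_0)+sA(x_1)$.

If $b=0$, parts (b) and (c) are trivial, so let $b>0$. Define

$$U=\bigcup_{0\le t\le1}A(x_t),\qquad A_s^+=\bigcup_{s\le t\le1}A(x_t),\qquad A_s^-=\bigcup_{0\le t\le s}A(x_t).$$

These sets are closed and convex, being projections of closed convex sets along a compact interval. For fixed $z$, the set $\{t:z\in A(x_t)\}$ is an interval. Therefore

$$A_s^+\cap A_s^-=A(x_s),\qquad A_s^+\cup A_s^-=U.\tag{3.2}$$

If $z\in A(x_t)$ and $z'\in A(x_1)$, then $(1-s)z+sz'\in A(x_{(1-s)t+s})$. Together with the symmetric statement for $x_0$, this gives

$$A_s^+\supseteq(1-s)U+sA(x_1),\qquad A_s^-\supseteq sU+(1-s)A(x_0).\tag{3.3}$$

Let $a=\gamma(U^c)$, so that $a\le\min\{Q_0,Q_1\}$. By (3.2), (3.3), Proposition 2.1 and Lemma 2.1,

$$\begin{aligned}Q_{1/2}&=\gamma\big((A_{1/2}^+)^c\big)+\gamma\big((A_{1/2}^-)^c\big)-a\\&\le G_{1/2}(a,Q_1)+G_{1/2}(a,Q_0)-a\\&\le\frac{Q_0+Q_1}2-\frac\kappa b\Big[(Q_0-a)^2+(Q_1-a)^2\Big].\end{aligned}$$

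That is,

$$(Q_0-a)^2+(Q_1-a)^2\le b\Delta/\kappa.\tag{3.4}$$

Both $A(x_0)$ and $A(x_1)$ lie in $U$, so $\rho(x_0,x_1)\le(Q_0-a)+(Q_1-a)$. This proves (b).

For (c), observe that $A(x_0)\setminus A(x_s)\subseteq U\setminus A_s^+$ by (3.2). By (3.3), Proposition 2.1 and (2.1), the latter set has measure at most $s(Q_1-a)$. Now use (3.4). □

**Theorem 3.1.** *Assume (A1)–(A5). For all $x\in X$ and $x^*\in\Psi(\mu)$,*

$$\rho(x,x^*)^2\le C\,Q(x)R(x),\qquad\text{and hence}\qquad\rho(x,x^*)\le C\big(\sqrt{\varphi^*R(x)}+R(x)\big).$$

*Proof.* If $R(x)\le\bar\varepsilon$, apply Proposition 3.1(b) to $x^*$ and $x$. Their midpoint is feasible, so $\Delta\le R(x)/2$. Since $b=Q(x)$, we get $\rho(x,x^*)^2\le Q(x)R(x)/\kappa$.

If $R(x)>\bar\varepsilon$, then $\rho(x,x^*)^2\le4Q(x)^2\le4Q(x)R(x)/\bar\varepsilon$. □

In particular, any two optimal solutions fail on the same set of scenarios, up to a null set.

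**Remark 3.1.** Log-concavity, the classical assumption for probabilistic constraints [12], cannot replace (A4). Take $\Phi(\tau)=\tau_1^++\tau_2^+$, $c=0$, $\phi=0$, $T_0=(1,-1)^T$ and $X=[0,p]$ with $0<p<1/2$. Let $h=(u-1+p,-u)$, where $u$ is uniform on $[0,1]$. The decision $x$ succeeds exactly when $u\in[x,x+1-p]$. All decisions are optimal, yet $\rho(0,p)=2p$.

Proposition 3.1 also bounds the size of the sets of nearly optimal solutions. For $0<\varepsilon\le\bar\varepsilon$ put

$$S_\varepsilon=\{x\in X:R(x)\le\varepsilon\},\qquad D_\varepsilon=\sqrt{2(\varphi^*+\varepsilon)\varepsilon/\kappa}\ \ge\varepsilon .$$

**Lemma 3.1.** *Assume (A1)–(A5). The $\rho$-diameter of $S_\varepsilon$ is at most $D_\varepsilon$. If $\varepsilon/D_\varepsilon\le\lambda\le1$, then $S_\varepsilon$ is covered by at most $\lambda^{-n_1}$ closed $\rho$-balls of radius $6\lambda D_\varepsilon$ with centers in $S_\varepsilon$.*

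*Proof.* The set $S_\varepsilon$ is compact, and it is convex by Proposition 3.1(a). For any two of its points we have $b\le\varphi^*+\varepsilon$ and $\Delta\le\varepsilon$. The diameter bound follows from Proposition 3.1(b).

Let $x,y\in S_\varepsilon$ and $w=(1-\lambda)x+\lambda y$. By Proposition 3.1(c),

$$\rho(x,w)=2\gamma(A(x)\setminus A(w))+Q(x)-Q(w)\le2\lambda D_\varepsilon+\varepsilon\le3\lambda D_\varepsilon.$$

Consequently, points $x\in S_\varepsilon$ at mutual distances greater than $6\lambda D_\varepsilon$ give pairwise disjoint subsets $(1-\lambda)x+\lambda S_\varepsilon$ of $S_\varepsilon$. Comparing volumes in the affine hull of $S_\varepsilon$ shows that there are at most $\lambda^{-n_1}$ such points. A maximal family of them provides the centers. □

Growth in the Euclidean norm cannot have a uniform constant, since $x$ may be rescaled. It does follow from a rank condition.

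**Corollary 3.1.** *Assume (A1)–(A5), and let $h$ have a positive continuous density. Let $x^*\in\Psi(\mu)$ satisfy $t:=\phi-c^Tx^*\ne0$. Let $\mathcal J$ index the inequalities $d_j^T\tau\le t$ that define facets of $\{\tau:\Phi(\tau)\le t\}$. If the vectors $T_0^Td_j-c$, $j\in\mathcal J$, span $\mathbb R^{n_1}$, then there is a constant $L$, depending on the instance, such that*

$$\|x-x^*\|\le L\sqrt{R(x)}\qquad\text{for all }x\in X.$$

*Proof.* The polyhedron $\{\Phi\le t\}$ has interior points, because $h$ has a density and $\varphi^*<1$. For $j\in\mathcal J$, choose $\tau_j$ in the relative interior of the corresponding facet. If inequality $i$ is active at $\tau_j$, it is active on the whole facet. Then $(d_i,t)$ is a multiple of $(d_j,t)$, and $t\neq0$ forces $i=j$.

Thus, for $x$ near $x^*$ and $h$ in a fixed small ball about $\tau_j+T_0x^*$, failure is equivalent to

$$d_j^Th>\phi+(T_0^Td_j-c)^Tx.$$

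It follows that $\rho(x,x^*)$ is at least a positive multiple of $|(T_0^Td_j-c)^T(x-x^*)|$. The rank condition and Theorem 3.1 now give the claim in a neighbourhood of $x^*$. Outside that neighbourhood, $R$ is bounded away from zero by Proposition 3.1(a). Since $X$ is bounded, the claim follows. □

# 4 Stability

From now on $\nu$ is an arbitrary Borel probability measure; in particular, $T$ may be random under $\nu$. Let $\alpha$ be the supremum of $|\mu(B)-\nu(B)|$ over all intersections $B$ of at most $N$ closed half-spaces. As in [14, Proposition 3.4], $|\mathcal Q(x,\mu)-\mathcal Q(x,\nu)|\le\alpha$ for all $x$.

Fix $x^*\in\Psi(\mu)$. For $\hat x\in\Psi(\nu)$ define

$$\mathcal E(\hat x,\nu)=\big[\mathcal Q(\hat x,\mu)-\varphi(\mu)\big]+\big[\mathcal Q(x^*,\nu)-\varphi(\nu)\big].$$

Both brackets are non-negative. The first is the loss $R(\hat x)$ incurred by solving the perturbed problem. The second is the error in approximating $\varphi(\nu)$ by the linear functional $\nu(M(x^*))$. Moreover,

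$$\mathcal E(\hat x,\nu)=\int\big(\mathbf 1_{M(\hat x)}-\mathbf 1_{M(x^*)}\big)\,d(\mu-\nu).\tag{4.1}$$

**Theorem 4.1.** *Assume (A1)–(A5), and let $\delta=\delta(\mu,\nu)$. For every $\hat x\in\Psi(\nu)$,*

*(a) $\rho(\hat x,x^*)\le C\big(\sqrt{\varphi^*\alpha}+\alpha\big)$;*

*(b) $\mathcal E(\hat x,\nu)\le C\big((\varphi^*)^{1/3}\delta^{4/3}+\delta^2\big)$.*

*Proof.* Write $\mathcal E=\mathcal E(\hat x,\nu)$. By (4.1), $R(\hat x)\le\mathcal E\le2\alpha$, so (a) follows from Theorem 3.1.

For (b), combine (4.1), (2.2) and Theorem 3.1:

$$\mathcal E\le2\delta\sqrt{\rho(\hat x,x^*)}+\delta^2\le C\max\big\{\delta(\varphi^*\mathcal E)^{1/4},\ \delta\mathcal E^{1/2},\ \delta^2\big\}.$$

Solving for $\mathcal E$ in each of the three cases gives the claim. □

Under the hypotheses of Corollary 3.1 we also obtain $\|\hat x-x^*\|\le L\sqrt{2\alpha}$.

Part (b) says nothing useful about an empirical measure, which is typically singular with respect to $\mu$. We show next that sampling nevertheless acts like a perturbation with $\delta^2$ of order $n_1/n$.

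Let $\xi_1,\dots,\xi_n$ be independent scenarios with law $\nu$, where $n\ge n_1$, and let $\nu_n$ be their empirical measure. Let $\hat x_n$ be any element of $\Psi(\nu_n)$ of least Euclidean norm.

The sets $K_i=\{x:\xi_i\notin M(x)\}$ are closed and convex. For $I\subseteq\{1,\dots,n\}$ with $|I|\le n_1$, let $x_I$ be the least-norm point of $X\cap\bigcap_{i\in I}K_i$. If this set is empty, put $x_I=x^*$. Each $x_I$ is a measurable function of $(\xi_i)_{i\in I}$, and there are at most $(en/n_1)^{n_1}$ such index sets. The next lemma is the support constraint argument of [3].

**Lemma 4.1.** *Assume (A1)–(A3). Then $\hat x_n=x_I$ for some $I$ with $|I|\le n_1$.*

*Proof.* Let $I_0=\{i:\hat x_n\in K_i\}$. Every point of $X\cap\bigcap_{i\in I_0}K_i$ belongs to $\Psi(\nu_n)$. Hence the convex set $X'=\{x\in X:\|x\|<\|\hat x_n\|\}$ and the sets $K_i$, $i\in I_0$, have no common point.

By Helly's theorem, at most $n_1+1$ of these sets already have no common point. One of them is $X'$, because the others all contain $\hat x_n$. Let $I$ index the remaining ones. Then $\hat x_n$ is the unique least-norm point of $X\cap\bigcap_{i\in I}K_i$. □

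**Theorem 4.2.** *Assume (A1)–(A5). Let $\delta=\delta(\mu,\nu)$, $n\ge n_1$ and $t\ge1$, and put*

$$\eta=\delta^2+\frac{n_1+t}n,\qquad\Lambda=\delta^2+\frac{n_1\log(en/n_1)+t}n .$$

*With probability at least $1-e^{-t}$, both $\mathcal E(\hat x_n,\nu_n)$ and $\mathcal Q(\hat x_n,\nu)-\varphi(\nu)$ are at most*

$$C\big((\varphi^*)^{1/3}\eta^{2/3}+\Lambda\big).$$

*Proof.* Put $\varepsilon_0=K((\varphi^*)^{1/3}\eta^{2/3}+\Lambda)$, where $K\ge1$ will be chosen in terms of $\bar\varphi$. Until the end of Step 4, the constants $C$ do not depend on $K$. Both quantities in the theorem are at most $2$, so we may assume $\varepsilon_0\le\bar\varepsilon$.

Define $Z(x)=\mathcal Q(x,\mu)-\mathcal Q(x,\nu_n)$. By (4.1),

$$\mathcal E(\hat x_n,\nu_n)=Z(\hat x_n)-Z(x^*).$$

*Step 1: one pair of decisions.* Let $x$ and $y$ be measurable functions of $(\xi_i)_{i\in I}$, where $|I|\le n_1$. Let $r>0$, $u\ge n_1$ and $v=\delta^2+u/n$. We claim that

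$$\mathbb P\Big(\rho(x,y)\le r\ \text{ and }\ Z(x)-Z(y)>C(\sqrt{rv}+v)\Big)\le e^{-u}.\tag{4.2}$$

Condition on $(\xi_i)_{i\in I}$, suppose that $\rho(x,y)\le r$, and put $f=\mathbf 1_{M(x)}-\mathbf 1_{M(y)}$. Then

$$Z(x)-Z(y)=\int f\,d(\mu-\nu)+\int f\,d(\nu-\nu_n).$$

By (2.2), the first term is at most $2\delta\sqrt r+\delta^2$, and $\int f^2d\nu\le2r+2\delta^2$. The indices in $I$ contribute at most $2n_1/n$ to the second term. By (2.3), the other indices contribute at most $2\sqrt{(r+\delta^2)u/n}+u/n$, except with probability $e^{-u}$. This proves (4.2).

*Step 2: one level set.* Fix $\varepsilon\in(0,\bar\varepsilon]$ and $s\ge1$, and write $D=D_\varepsilon$. Let $\eta_s$ and $\Lambda_s$ be defined like $\eta$ and $\Lambda$, with $s$ in place of $t$. Let $J\ge0$ be the largest integer with $2^{-J}D\ge\varepsilon$.

Lemma 3.1 gives deterministic sets $Y_0=\{x^*\},Y_1,\dots,Y_J\subseteq S_\varepsilon$ with $|Y_j|\le2^{jn_1}$, such that every point of $S_\varepsilon$ lies within distance $6\cdot2^{-j}D$ of $Y_j$. For $j\ge1$, assign to each point of $Y_j$ a nearest point of $Y_{j-1}$. Apply (4.2) to these pairs, with $r=12\cdot2^{-j}D$ and $u=j(n_1+s)$. The total exceptional probability is at most $\sum_{j\ge1}e^{-js}\le2e^{-s}$. Summing along the chains, we obtain for all $y\in Y_J$

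$$Z(y)-Z(x^*)\le C\sum_{j=1}^J\Big(\sqrt{2^{-j}jD\eta_s}+j\eta_s\Big)\le C\Big(\sqrt{D\eta_s}+\frac{D\eta_s}\varepsilon\Big).$$

Here we used $J^2\le2^{J+1}\le2D/\varepsilon$.

Next, pair each $x_I$ with the first of its nearest points in $Y_J$, in a fixed ordering of $Y_J$. If $x_I\in S_\varepsilon$, the distance between the two is at most $12\varepsilon$. Apply (4.2) with $r=12\varepsilon$ and $u=n_1\log(en/n_1)+s$, and take a union bound over $I$.

Altogether, except with probability $3e^{-s}$, every $x_I\in S_\varepsilon$ satisfies

$$Z(x_I)-Z(x^*)\le C\varepsilon\big(\sqrt a+a\big),\qquad a:=\frac{D\eta_s}{\varepsilon^2}+\frac{\Lambda_s}\varepsilon.\tag{4.3}$$

*Step 3: all levels.* Use (4.3) with $\varepsilon=\varepsilon_k:=2^k\varepsilon_0$ and $s=t+k+3$, for all $k\ge0$ with $\varepsilon_k\le\bar\varepsilon$. The exceptional probabilities sum to less than $e^{-t}/2$. We have

$$\eta_s\le(k+4)\eta,\qquad\Lambda_s\le(k+4)\Lambda,\qquad\eta\le\Lambda,\qquad D\le C(\sqrt{\varphi^*\varepsilon}+\varepsilon).$$

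Therefore

$$a\le C(k+4)\Big(\frac{\sqrt{\varphi^*}\,\eta}{\varepsilon_k^{3/2}}+\frac\Lambda{\varepsilon_k}\Big)\le\frac{C(k+4)}{2^kK}\le\frac CK.$$

For $K$ large enough, $a\le1$ and, at all these levels,

$$Z(x_I)-Z(x^*)\le\varepsilon_k/2\qquad\text{whenever }x_I\in S_{\varepsilon_k}.\tag{4.4}$$

Also apply (4.2) to all pairs $(x_I,x^*)$, with $r=1$ and $u=n_1\log(en/n_1)+t+1$. Here $v\le2\Lambda\le2/K$. For $K$ large enough, except with probability $e^{-t-1}$,

$$Z(x_I)-Z(x^*)\le\bar\varepsilon/2\qquad\text{for all }I.\tag{4.5}$$

*Step 4: the empirical solution.* Suppose that (4.4) and (4.5) hold. This has probability at least $1-e^{-t}$. By Lemma 4.1 and (4.5),

$$R(\hat x_n)\le\mathcal E(\hat x_n,\nu_n)\le\bar\varepsilon/2.$$

Let $k\ge0$ be minimal with $R(\hat x_n)\le\varepsilon_k$. Then $\varepsilon_k\le\bar\varepsilon$, and (4.4) yields

$$R(\hat x_n)\le\mathcal E(\hat x_n,\nu_n)\le\varepsilon_k/2.$$

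Minimality forces $k=0$, which proves the first assertion.

*Step 5: the loss under $\nu$.* On the same event, $\rho(\hat x_n,x^*)\le D_{\varepsilon_0}$. Also $\delta^2D_{\varepsilon_0}\le\varepsilon_0^2$, because $a\le1$ at level $k=0$. By (2.2),

$$\mathcal Q(\hat x_n,\nu)-\mathcal Q(x^*,\nu)\le R(\hat x_n)+2\delta\sqrt{D_{\varepsilon_0}}+\delta^2\le4\varepsilon_0.$$

Theorem 4.1(b) gives $\mathcal Q(x^*,\nu)-\varphi(\nu)\le C\varepsilon_0$. Adding the two bounds completes the proof. □

Taking $\nu=\mu$ and integrating over $t$ gives the following.

**Corollary 4.1.** *Assume (A1)–(A5). Let $\mu_n$ be the empirical measure of $n\ge n_1$ independent scenarios from $\mu$, and let $\hat x_n$ be a measurable least-norm solution of $MRP(\mu_n)$. Then*

$$\mathbb E\,R(\hat x_n)+\mathbb E\,\big|\varphi(\mu_n)-\mathcal Q(x^*,\mu_n)\big|\le C\Big((\varphi^*)^{1/3}\Big(\frac{n_1}n\Big)^{2/3}+\frac{n_1}n\log\frac{en}{n_1}\Big)\le C\Big(\frac{n_1}n\Big)^{2/3}.$$

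The variable $n\mathcal Q(x^*,\mu_n)$ is binomial with parameters $n$ and $\varphi^*$. Hence the empirical optimal value has bias $O((n_1/n)^{2/3})$. If $\varphi^*>0$, it is also asymptotically normal, even when $\Psi(\mu)$ is not a singleton.

**Remark 4.1.** Some rule for selecting among empirical solutions is necessary. Let $X$ be the unit disc, and let $u_1,\dots,u_m$ be distinct unit vectors. Take $\Phi(\tau)=\sum_j\tau_j^+$, $c=0$ and $\phi=0$. Let $T_0$ have rows $-u_j^T$, and let $h_j=-1+sz_j$.

Then $Q(u_j)\ge1/2$ for every $j$, while $\varphi^*\to0$ as $s\downarrow0$. In the same limit, the probability that some $u_j$ succeeds in all $n$ scenarios tends to $1-(1-2^{-n})^m$. For large $m$ and small $s$ there are thus, with high probability, empirical solutions with loss close to $1/2$ or more. The discrepancy between $\mu_n$ and $\mu$ is then at least $1/2$. So Corollary 4.1 cannot be derived from a discrepancy estimate.

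# 5 Lower bounds

We now show that the exponents in Section 4 cannot be improved, even for simple recourse.

**Theorem 5.1.** *There is an absolute constant $\kappa_0>0$ such that the following holds for every $p\in(0,1/2)$.*

*(a) Let $n\ge n_1/p$. There are a simple recourse problem with $n_1$ first-stage variables and a finite family of distributions $\mu$, satisfying (A1)–(A4) and $\varphi(\mu)\le p$, with this property. For every measurable rule $\tilde x$ mapping $n$ scenarios to $X$, some member of the family has*

$$\mathbb E\big[\mathcal Q(\tilde x,\mu)-\varphi(\mu)\big]\ge\kappa_0\,p^{1/3}(n_1/n)^{2/3}.$$

*(b) For $n_1=1$ there are distributions $\mu\ne\nu$, satisfying (A1)–(A4) and $\varphi(\mu)\le p$, with $\delta$ arbitrarily small, such that all $x^*\in\Psi(\mu)$ and $\hat x\in\Psi(\nu)$ satisfy*

$$\rho(\hat x,x^*)\ge\kappa_0\sqrt{p\alpha},\qquad R(\hat x)\ge\kappa_0\,p^{1/3}\delta^{4/3}.$$

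*Proof.* All constants in this proof are absolute.

*Construction.* Take $X=[-1,1]^{n_1}$, $m=2n_1$, $\Phi(\tau)=\sum_j\tau_j^+$, $c=0$, $\phi=0$ and $T_0x=(x,-x)$. The decision $x$ succeeds exactly when $h_i\le x_i$ and $h_{n_1+i}\le-x_i$ for all $i$.

Fix an odd $C^2$ function $\psi$ that vanishes outside $[-1,1]$ and is non-negative on $[0,1]$. We require $\psi'(0)>0$ and $|\psi|,|\psi'|,|\psi''|\le1/9$. Put $r=p/n_1$ and $\chi(t)=w^2\psi(t/w)$, where $0<w\le1$.

Let $P_\pm$ be the law on $[-1,\infty)$ with an atom of mass $1-r$ at $-1$ and tail

$$P_\pm\big((t,\infty)\big)=\frac{re^{\pm\chi(t)}}{2+t}\qquad(t\ge-1).$$

The logarithm of the tail is strictly decreasing and convex, because $|\chi'|,|\chi''|\le1/9$ and $\chi$ vanishes for $t\geq1$. Thus $P_\pm$ is of the form (3.1).

On $(-1,1)$ the densities of $P_+$ and $P_-$ are at least $r/C$. They agree outside $[-w,w]$ and differ by at most $Crw$ inside. Hence

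$$\sup_B|P_+(B)-P_-(B)|\le Crw^2,\qquad\delta(P_+,P_-)^2\le Crw^3.\tag{5.1}$$

For $\sigma\in\{\pm1\}^{n_1}$, let $\mu_\sigma$ have independent components $h_i\sim P_{\sigma_i}$ and $h_{n_1+i}\sim P_{-\sigma_i}$. Then (A4) holds. Since $\chi$ is odd,

$$1-\mathcal Q(x,\mu_\sigma)=\prod_{i=1}^{n_1}\big(1-g(\sigma_ix_i)\big),\qquad g(t)=\frac{4u(t)-u(t)^2}{4-t^2},\qquad u(t)=re^{\chi(t)}<1.$$

As $g(0)\le r$, we have $\varphi(\mu_\sigma)\le p$.

*The cost of a wrong sign.* For $t\in[0,1]$ we have $u(t)\ge r$, so $g(t)\ge g(0)$. Fix $\theta\in(0,1)$ with $\kappa_1:=(\psi(\theta)-\theta^2)/4>0$. At $t=-\theta w$ we have $r-u(t)\ge rw^2\psi(\theta)/2$, and hence

$$4u(t)-u(t)^2\le4g(0)-rw^2\psi(\theta).$$

It follows that

$$g^*:=\min_{[-1,1]}g\le g(-\theta w)\le g(0)-\kappa_1rw^2.\tag{5.2}$$

Let $k(x,\sigma)$ be the number of indices $i$ with $\sigma_ix_i\ge0$. For each such index,

$$1-g(\sigma_ix_i)\le(1-g^*)(1-\kappa_1rw^2).$$

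Since $(1-g^*)^{n_1}\ge1/2$ and $n_1\kappa_1rw^2\le1$, we obtain

$$\mathcal Q(x,\mu_\sigma)-\varphi(\mu_\sigma)\ge\tfrac14\kappa_1rw^2\,k(x,\sigma).\tag{5.3}$$

*Proof of (a).* We have $nr\ge1$. Take $w=\kappa_2(nr)^{-1/3}$ with a small constant $\kappa_2\in(0,1]$. Suppose that $\sigma$ and $\sigma'$ differ only in coordinate $i$, with $\sigma_i=1$. By (5.1) and subadditivity, $\kappa_2$ can be chosen so that the $n$-fold products of $\mu_\sigma$ and $\mu_{\sigma'}$ have Hellinger distance at most $1/2$. Then

$$\mathbb P_\sigma(\tilde x_i\ge0)+\mathbb P_{\sigma'}(\tilde x_i\le0)\ge1/2.$$

Summing over $i$ and averaging over $\sigma$, we find some $\sigma$ with $\mathbb E_\sigma k(\tilde x,\sigma)\ge n_1/4$. The claim follows from (5.3), because $n_1rw^2=\kappa_2^2p^{1/3}(n_1/n)^{2/3}$.

*Proof of (b).* Take $n_1=1$, $\mu=\mu_{+1}$ and $\nu=\mu_{-1}$, so that $r=p$, and let $w$ be small. By (5.1),

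$$\alpha\le Cpw^2,\qquad\delta^2\le Cpw^3.$$

By (5.2), $x^*<0<\hat x$. Thus (5.3) gives $R(\hat x)\ge\kappa_1pw^2/4$, which implies the second inequality.

For $t\in[-1,0]$ we have

$$g(t)\ge g(0)-(r-u(t))\ge g(0)-rw|t|/9.$$

Together with (5.2), this yields $|x^*|\ge9\kappa_1w$. On the event $\{x^*<h_1\le0,\ h_2=-1\}$, the decision $\hat x$ succeeds and $x^*$ fails. This event has $\mu$-probability at least $pw/C$, which implies the first inequality. □

Consider the class of problems satisfying (A1)–(A4) and $\varphi(\mu)\le p\le\bar\varphi$, and suppose that $np\ge n_1\log^3(en/n_1)$. Corollary 4.1 and Theorem 5.1(a) then show that the minimax expected loss is of exact order

$$p^{1/3}(n_1/n)^{2/3},$$

with constants depending only on $\bar\varphi$. It is attained by solving the sampled minimum risk problem with least-norm selection.

# 6 Conclusions

Under (A1)–(A5), the minimum risk problem has quadratic growth in the pseudometric $\rho$, with a constant that depends only on the bound $\bar\varphi<1/2$ on the minimal risk (Theorem 3.1). On this class, the qualitative stability of solutions in [14] becomes a uniform Hölder estimate, and the loss under Hellinger perturbations is superlinear (Theorem 4.1). The loss from sampling decreases at the rate $(n_1/n)^{2/3}$, independently of the second stage, and the estimate allows the sampled distribution to deviate from the model (Theorem 4.2). The exponents are optimal (Theorem 5.1).

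The restriction $\bar\varphi<1/2$ enters through the convexity of $F$ on the negative half-line. We do not know whether Theorem 3.1 holds for $1/2\le\bar\varphi<1$ with a constant independent of the dimensions. We have also not determined whether the logarithm in the second term of Corollary 4.1 is needed.
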